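# Moment Relaxations of Nonsmooth Dynamical Systems: Sharp Rates for Nondegenerate Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chhatoi, Tanwani and Henrion proposed to compute the evolution of a measure under a sweeping process by applying the moment-SOS hierarchy to a continuity equation. This article determines the worst-case convergence order of such a relaxation in the following setting. The initial measure is a Dirac mass, the data are polynomial, and the constraint set is compact and convex with smooth boundary. The trajectory has finitely many impacts and detachments, all nondegenerate. In every dimension, the terminal error at degree $d$ is $O(d^{-4})$, and it is exponentially small if there is no detachment. The order $d^{-4}$ is exact whenever the last event is a detachment and the unconstrained trajectories are polynomials in time of bounded degree. This already happens for an affine vector field on the unit disc. Smoothness of the boundary is needed: we give a polygon and a constant vector field for which the error is at least $d^{-2}/4$.

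*Keywords:* Sweeping processes, Moment-SOS hierarchy, Convergence rates.

## 1. Introduction

The continuity equation turns the simulation of a nonlinear system into a linear problem on measures. For polynomial data, this problem can be truncated to a sequence of semidefinite programs, known as the moment-SOS hierarchy (Lasserre et al., 2008). These programs grow quickly with the degree, so it matters how much accuracy a given degree can deliver.

We study this question for the constrained systems
$$\dot x(t)\in f(t,x(t))-\mathcal N_{S(t)}(x(t)),\qquad x(0)=x_0,\tag{1}$$
where $\mathcal N_{S(t)}$ is the outward normal cone to a convex set $S(t)$; see Brogliato and Tanwani (2020) for a survey. Souaiby et al. (2023) applied the hierarchy to a regularization of (1). Chhatoi et al. (2024) wrote a continuity equation for (1) itself, and solved its relaxations for a Dirac mass moving in a disc. They observed that the accuracy improves with the degree, but gave no rate.

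For polynomial optimal control, Korda et al. (2017) obtained the rate $O(1/\log\log d)$. Schlosser et al. (2024) improved it, under additional assumptions, to a power of $d$ that depends on an effective Positivstellensatz. Faster rates are known for exit problems on a ball (Schlosser and Tacchi, 2024) and for trigonometric polynomials with a nondegenerate minimizer (Bach and Rudi, 2023). These results do not cover the reaction term in (1).

The main contribution of this article is a pair of matching bounds for Dirac initial data, smooth convex constraints and nondegenerate contacts.

The first bound shows that the relaxation cannot locate a detachment from the boundary more precisely than $d^{-2}$ in time. This causes an error of order $d^{-4}$ in space. It applies when the detachment is the last event and either the free motion or the preceding sliding motion is polynomial in time. The proof uses Gauss quadrature. Orthogonal polynomials and quadrature have given lower bounds for static problems in de Klerk and Laurent (2020) and Henrion and Safey El Din (2026).

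The second bound shows that the error is always $O(d^{-4})$ in this setting. Impacts, where the velocity jumps, cost only an exponentially small error. The rate is therefore decided by the detachments, where the velocity is continuous. As in Bach and Rudi (2023), we approximate the terms of a nonpolynomial sum of squares instead of using an effective Positivstellensatz. The main step is an explicit certificate for a detachment, built from entire functions of orders $1/2$ and $1/4$.

Finally, we show that a corner can slow the convergence, and we apply the results to two examples on the disc.

## 2. Preliminaries and Overview

Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on the system and on $x_0$, but not on the degrees or on the feasible point of the relaxation.

### 2.1. System Class

Let $f$ and $g$ be polynomial in $(t,x)\in\mathbb R\times\mathbb R^n$, let $S(t)=\{x:g(t,x)\ge0\}$, and let $x_0\in S(0)$.

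**Assumption 1.** For each $t\in[0,T]$, the set $S(t)$ is nonempty, convex and contained in $[-R,R]^n$, and $\nabla g(t,x)\ne0$ whenever $g(t,x)=0$.

Here $\nabla$ is the gradient in $x$. We write $\gamma$ for the unique solution of (1) and $\Gamma$ for its graph over $[0,T]$. Set
$$D=\partial_t+f\cdot\nabla,\qquad N=\nabla g\cdot\nabla .$$
An arc of $\Gamma$ is *free* if $g>0$ on it, and it then follows $D$. It is *sliding* if $g=0$ and $Dg<0$ on it, and it then follows the sliding field $D+\kappa N$, where $\kappa=-Dg/|\nabla g|^2$.

**Assumption 2.** There are times $0<t_1<\dots<t_J<T$, with $J\ge0$, whose removal splits $\Gamma$ into alternating free and sliding arcs. Each $t_j$ is one of the following:

- an *impact*, from free to sliding, with $Dg<0$ at $(t_j,\gamma(t_j))$;
- a *detachment*, from sliding to free, with $Dg=0<D^2g$ at $(t_j,\gamma(t_j))$.

The arcs are analytic. We extend the first and last arcs slightly beyond $[0,T]$.

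### 2.2. Continuity Equation and its Relaxation

The linear program of Chhatoi et al. (2024) asks for a nonnegative measure $\mu_T$ on $S(T)$ and a nonnegative measure $\hat\mu$ on
$$\{(t,x,v):t\in[0,T],\ x\in S(t),\ v\in f(t,x)-\mathcal N_{S(t)}(x)\}$$
such that
$$\int\varphi(T,\cdot)\,d\mu_T-\varphi(0,x_0)=\int(\partial_t\varphi+v\cdot\nabla\varphi)\,d\hat\mu\tag{2}$$
for all test functions $\varphi$. We call a compactly supported pair $(\hat\mu,\mu_T)$ a *$d$-solution* if (2) holds for all polynomials of degree at most $d$.

Each admissible velocity has the form $v=f+\xi\nabla g$, with $\xi\ge0$ and $\xi g=0$. Thus (2) only involves the $(t,x)$-moments of $\hat\mu$ and $\xi\hat\mu$, and the moments of $\mu_T$. We relax these three sequences in the standard way.

Let $Q_d$ be the cone of polynomials
$$s_0+g\,s_1+t(T-t)\,s_2+\sum_i(R^2-x_i^2)\,s_{2+i},$$
where the $s_i$ are sums of squares (SOS) and each term has degree at most $d$. A triple $(\ell,\ell_\partial,\ell_T)$ of linear functionals on polynomials of degree at most $d$ is *feasible* if:

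- all three are nonnegative on $Q_d$;
- $\ell_\partial$ vanishes on multiples of $g$, and $\ell_T(q)$ depends only on $q(T,\cdot)$;
- whenever $\varphi$, $D\varphi$ and $N\varphi$ have degree at most $d$,
$$\ell_T(\varphi)-\varphi(0,x_0)=\ell(D\varphi)+\ell_\partial(N\varphi).\tag{3}$$

Every $d$-solution gives a feasible triple. The error of the relaxation is
$$\varepsilon_d=\sup\ \ell_T\big(|x-\gamma(T)|^2\big)^{1/2},$$
where the supremum is over feasible triples. When $\ell_T$ comes from a measure, the quantity under the supremum is the quadratic Wasserstein distance to $\delta_{\gamma(T)}$. In all cases it bounds the error in the first moments, by the Cauchy–Schwarz inequality.

Let $\mathcal B=[0,T]\times[-R,R]^n$, $\mathcal X=\mathcal B\cap\{g\ge0\}$ and $\mathcal X_\partial=\mathcal B\cap\{g=0\}$. By the theorem of Putinar (1993), a polynomial that is positive on $\mathcal X$ belongs to $Q=\bigcup_dQ_d$. A polynomial that is positive on $\mathcal X_\partial$ belongs to $Q+g\,\mathbb R[t,x]$. We apply this theorem only to polynomials that do not depend on $d$.

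### 2.3. Coordinates at a Detachment

Both bounds use the classical normal form of a quadratic tangency.

**Lemma 1.** *Near a detachment point $p$ there are analytic coordinates $(s,w,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n-1}$, centered at $p$, with the following properties. We have $D=\partial_s$, $Nw>0$ and $Ny(p)=0$, and $g$ is a positive analytic multiple of*
$$r=w+s^2 .$$
*The free arc is $\{w=0,\ y=0,\ s>0\}$. The sliding arc is the part $s<0$ of an analytic curve $(s,-s^2,\eta(s))$. If $\nu(s)$ is the value of $Ny/Nw$ on this curve, then*
$$\eta'=-2s\nu,\qquad \nu=O(s),\qquad \eta=O(s^3).\tag{4}$$

*Proof.* Take coordinates $(t,u)$ in which $D=\partial_t$. The Weierstrass preparation theorem writes $g$ as a positive multiple of $(t-a(u))^2+w(u)$. Put $s=t-a(u)$.

At $p$, the differential $dw$ is a positive multiple of $dg$, so $Nw>0$. Complete $w$ to a coordinate system $(w,y)$ in the variables $u$, and subtract a multiple of $w$ from $y$ so that $Ny(p)=0$.

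The sliding field is analytic, tangent to $\{r=0\}$, and equal to $\partial_s$ at $p$. Its integral curve through $p$ is therefore a graph over $s$. Along this curve $dy=(Ny/Nw)\,dw$, which gives (4). ∎

## 3. Lower Bounds from Quadrature

### 3.1. Effect of a Detachment

**Theorem 1.** *Consider system (1) under Assumptions 1 and 2, and suppose that $t_J$ is a detachment. Suppose also that one of the following holds:*

*(a) the solutions of $\dot x=f(t,x)$ are polynomials in $t$ of bounded degree;*

*(b) the last sliding arc is polynomial in $t$.*

*Then, for all large $d$, there is a $d$-solution with $\mu_T=\delta_{x_d}$ and $|x_d-\gamma(T)|\ge c\,d^{-4}$. In particular, $\varepsilon_d\ge c\,d^{-4}$.*

**Remark 1.** Condition (a) holds whenever $f$ does not depend on $x$. Condition (b) holds whenever $n=1$ and $S$ is constant. The $d$-solution below consists of nonnegative measures and uses only velocities that the system actually takes. Stronger positivity certificates, or valid bounds on the velocity, therefore cannot remove the error.

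*Proof.* The $m$-point Gauss–Legendre rule on $[a,b]$ has positive weights and is exact in degree $2m-1$. Its nodes are at distance at least $c(b-a)/m^2$ from both endpoints (Szegő, 1975, Theorem 6.21.2).

*Case (a).* For small $h>0$, let $\gamma_h$ solve $\dot x=f(t,x)$ with $\gamma_h(t_J-h)=\gamma(t_J-h)$. In the coordinates of Lemma 1, it starts at $s=-h+O(h^2)$ and keeps the constant value $w=-h^2+O(h^3)$. Hence $g>0$ along $\gamma_h$ from time $t_J+2h$ on, within the chart. This remains true up to time $T$ by continuous dependence, because $g>0$ along $\gamma$ on $(t_J,T]$.

If $\deg\varphi\le d$, then $\frac{d}{dt}\varphi(t,\gamma_h(t))$ is a polynomial of degree at most $Cd$. It is integrated exactly on $[t_J-h,T]$ by a Gauss rule with $O(d)$ nodes $\tau_i$ and weights $\lambda_i$. Take $h=c\,d^{-2}$, with $c$ so small that all nodes exceed $t_J+2h$. Then
$$\hat\mu=\int_0^{t_J-h}\delta_{(t,\gamma(t),\dot\gamma(t))}\,dt+\sum_i\lambda_i\,\delta_{(\tau_i,\gamma_h(\tau_i),\dot\gamma_h(\tau_i))},\qquad\mu_T=\delta_{\gamma_h(T)}$$
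is a $d$-solution.

The first integral $w$ extends analytically along the last free arc and vanishes on it. Therefore $|\gamma_h(T)-\gamma(T)|\ge c\,h^2$.

*Case (b).* Follow the polynomial sliding arc until time $t_J+h$, and then follow $D$. The latter motion starts at $s=h+O(h^2)$ with $w=-s^2$, so it stays in the constraint set, as in case (a).

Fix a small $a>0$. On $[t_J-a,t_J+h]$, replace the occupation measure of this path by a Gauss rule with $O(d)$ nodes. For $h=c\,d^{-2}$, all nodes precede $t_J$, so their velocities are admissible. This gives a $d$-solution, and the value of $w$ again gives a terminal error of at least $c\,h^2$. ∎

### 3.2. Effect of a Corner

The definition of a $d$-solution also makes sense when the boundary is not smooth.

**Proposition 1.** *Let $S=\{x\in\mathbb R^2:0\le x_2\le3,\ -x_2\le x_1\le3\}$, $f=(1,-2)$, $x_0=(-\frac32,\frac32)$ and $T=2$. For each $d\ge1$, there is a $d$-solution whose terminal mean is at distance $1/(4d^2)$ from $\gamma(T)$.*

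*Proof.* The solution slides to the origin, which it reaches at time $1$. It then moves with velocity $(1,0)$, so $\gamma(2)=(1,0)$. At the origin, the velocity
$$(u,0)=f+(u-1)(1,1)+(3-u)(0,1)$$
is admissible for every $u\in[1,3]$.

Put $h=1/(2d^2)$. For $a\in[1-h,1]$, consider the path $t\mapsto(t-a,0)$ on $[a,2]$. Discretize its occupation measure by the $d$-point Gauss–Radau rule with a node at $a$. This rule has positive weights and is exact in degree $2d-2$. Its weight at $a$ is $\lambda=(2-a)/d^2\ge2h$.

Let $\theta(a)=a-1+h\in[0,h]$. Change the weight of the atom at time $a$ to $\lambda-\theta(a)$, and its velocity to $(\lambda/(\lambda-\theta(a)),0)$. The new velocity is admissible. For $\deg\varphi\le d$, the resulting measure contributes
$$\varphi(2,(2-a,0))-\varphi(a,0)-\theta(a)\,\partial_t\varphi(a,0)$$
to the right-hand side of (2).

The last two terms equal $-\frac{d}{da}[\theta(a)\varphi(a,0)]$, so their average over $a$ is $-\varphi(1,0)$. Average the measures over $a$ and add the true occupation measure on $[0,1]$. This gives a $d$-solution with $\mu_T$ uniform on $[1,1+h]\times\{0\}$. ∎

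## 4. Upper Bounds from Local Certificates

**Theorem 2.** *Consider system (1) under Assumptions 1 and 2. Then $\varepsilon_d\le C\,d^{-4}$ for all large $d$. If there is no detachment, then $\varepsilon_d\le Ce^{-cd}$ for all large $d$.*

Under the hypotheses of Theorem 1, the error is therefore exactly of order $d^{-4}$.

We first show that a certificate only needs to be valid near $\Gamma$, and that it can be assembled from pieces. We then construct the pieces.

### 4.1. Localization of Feasible Functionals

**Lemma 2.** *For every bounded open neighborhood $U$ of $\Gamma$, there is a constant $C$ with the following property. If $m\ge1$, $d\ge Cm$ and $\deg q\le m$, then each member $\lambda$ of a feasible triple satisfies*
$$|\lambda(q)|\le C\,m^{n+1}\sup_U|q|.$$
*For $\lambda=\ell_T$, the set $U$ may be replaced by its section at $t=T$.*

*Proof.* *(1) A bound on the box.* Let $T_\alpha$ be the tensor Chebyshev polynomials of $\mathcal B$. In one variable, $1-T_j(u)^2$ is $1-u^2$ times a square. Telescoping over the variables gives $1-T_\alpha^2\in Q_{2|\alpha|}$. Since
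$$2(1\pm T_\alpha)=(1\pm T_\alpha)^2+1-T_\alpha^2,$$
we get $|\lambda(T_\alpha)|\le\lambda(1)$. The Chebyshev coefficients of $q$ are bounded by $2^{n+1}\sup_{\mathcal B}|q|$, so
$$|\lambda(q)|\le C\,m^{n+1}\lambda(1)\sup_{\mathcal B}|q|\qquad(d\ge2m).\tag{5}$$

The test functions $1$ and $t$ give $\ell_T(1)=1$ and $\ell(1)=T$. The test function $g$ then gives $\ell_\partial(Ng)\le C$. Since $Ng>0$ on $\mathcal X_\partial$, Putinar's theorem yields $\ell_\partial(1)\le C$ for large $d$.

*(2) A fixed Lyapunov function.* Let $L_f$ be a Lipschitz constant of $f$ in $x$ on $\mathcal B$. Set $V_0=c_0e^{-2L_ft}|x-\gamma(t)|^2$, with $c_0>0$ such that $V_0\le\frac12$ on $\mathcal B$. Convexity of $S(t)$ gives $NV_0\le0$ on $\mathcal X_\partial$, and $DV_0\le0$ on $\mathcal X$ except at the times $t_j$.

Given $\epsilon\in(0,1)$, choose a polynomial curve $\tilde\gamma$ with $\tilde\gamma(0)=x_0$ and a continuous function $a\ge|\dot{\tilde\gamma}-\dot\gamma|$ with $\int_0^Ta\le\epsilon$. This is possible because $\dot\gamma$ is piecewise continuous. Consider
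$$c_0e^{-2L_ft}|x-\tilde\gamma(t)|^2+C_1\epsilon\,\big(\max_{\mathcal B}g-g\big)+C_2\int_t^T(\epsilon+a)+\epsilon .$$
Choose $C_1$ large and then $C_2$ large, both independently of $\epsilon$. Then $N$ applied to this function is negative on $\mathcal X_\partial$, and $D$ applied to it is negative on $\mathcal X$. On $\mathcal B$, the function is positive and within $C\epsilon$ of $V_0$.

Approximating it in $C^1(\mathcal B)$, we obtain for any small $\delta>0$ a polynomial $V$ such that
$$0<V<1\ \text{ and }\ |V-V_0|\le\delta\ \text{ on }\mathcal B,\qquad DV<0\ \text{ on }\mathcal X,\qquad NV<0\ \text{ on }\mathcal X_\partial .$$
For some $c>0$, we then have $V-c\in Q$, $-DV-c\in Q$ and $-NV-c\in Q+g\,\mathbb R[t,x]$. Multiply these by the square $V^{2j}$ and use the test function $V^{2j+1}$ in (3). Since $V(0,x_0)\le\delta$, we obtain
$$\lambda(V^{2j})\le C\delta^{2j}\qquad(d\ge Cj),\tag{6}$$
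where $C$ depends on $\delta$.

*(3) A cutoff.* Choose $b\in(0,1)$ with $V_0\ge2b$ on $\mathcal B\setminus U$, and fix $\delta=b/(3e^2)$. Then $V\ge b$ on $\mathcal B\setminus U$.

Normalize $\sup_U|q|=1$. Since $U$ contains a cube, $\sup_{\mathcal B}|q|\le e^{Am}$ for some $A>0$ that depends only on $U$ and $\mathcal B$. Put $j=\lceil4Am\rceil$, $M=\lceil2j/b\rceil$ and
$$\beta(u)=\sum_{i=j}^M\binom Miu^i(1-u)^{M-i}=u^j\tilde\beta(u).$$
This is a binomial tail. On $[0,1]$, we have $0\le\beta\le1$, and the union bound gives $0\le\tilde\beta\le\binom Mj\le(3e/b)^j$. Chernoff's inequality gives $1-\beta(u)\le e^{-j/4}$ for $u\in[b,1]$.

It follows that $|q\,(1-\beta(V))|\le1$ on $\mathcal B$, so (5) bounds this part of $q$. For the other part, the Cauchy–Schwarz inequality, (5) and (6) give
$$\lambda(q\beta(V))^2\le\lambda(V^{2j})\,\lambda\big(q^2\tilde\beta(V)^2\big)\le Cm^{n+1}e^{2Am}(3e\delta/b)^{2j}\le Cm^{n+1}.$$
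All degrees involved are $O(m)$, which proves the first claim. For the second, repeat this step with $q(T,\cdot)$ and $V(T,\cdot)$. ∎

### 4.2. Gluing Analytic Certificates

For a compact real set $K$, let $\mathcal O(K)$ be the ring of sequences $F=(F_k)$, indexed by large integers $k$, with three properties. The $F_k$ are holomorphic on a common complex neighborhood of $K$, they are real at real points, and they are bounded by $e^{Ck}$. This ring is closed under differentiation. A *fixed* function is an analytic function that does not depend on $k$.

We use the uniform Bernstein–Walsh–Siciak theorem (Siciak, 1962; Pleśniak, 1972). If $K'$ is a polynomially convex compact subset of an open set $\Omega$, then every bounded holomorphic $F$ on $\Omega$ is within $Ce^{-cm}\sup_\Omega|F|$ of a polynomial of degree $m$ on $K'$. The constants depend only on $K'$ and $\Omega$.

A real compact set has arbitrarily small polynomially convex complex neighborhoods. So each $F\in\mathcal O(K)$ has a real neighborhood of $K$ on which, for every $A$, it is approximated in $C^1$ within $e^{-Ak}$ by polynomials of degree $O(k)$. The constant in the degree depends on $A$, but the neighborhood does not.

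Let $\mathcal O^+(K)$ consist of those $F\in\mathcal O(K)$ that can be approximated in this way, in the uniform norm, by SOS polynomials.

**Lemma 3.** *The cone $\mathcal O^+(K)$ is closed under sums and products. It contains:*

*(a) $F^2$, and $e^{Ak}-F$ for large $A$, for every $F\in\mathcal O(K)$;*

*(b) $F^\top MF$, for every vector $F$ over $\mathcal O(K)$ and every fixed symmetric matrix $M$ that is positive definite on $K$;*

*(c) $a_k(u)$, if $u$ is fixed, $u(K)\subset(u_1,u_2)$, and $a\in\mathcal O([u_1,u_2])$ is nonnegative on $[u_1,u_2]$.*

*Proof.* The claims on sums, products and squares follow by taking the accuracy $A$ large enough. For large $A$, the sequence $e^{Ak}-F$ has a square root in $\mathcal O(K)$. Item (b) follows from the Cholesky factorization, which is analytic.

For (c), approximate $a_k$ by polynomials of degree $O(k)$ that are nonnegative on $[u_1,u_2]$. By the Markov–Lukács theorem, these have the form $s_0+(u-u_1)(u_2-u)s_1$, where each $s_i$ is a sum of two squares of polynomials of degree $O(k)$. These polynomials have size $e^{O(k)}$ on a subinterval, and hence on every fixed disc. Moreover, $(u-u_1)(u_2-u)$ has a fixed square root near $K$. After composition with $u$, we thus have four squares in $\mathcal O(K)$, on a neighborhood that does not depend on the accuracy. ∎

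We write $F\preceq G$ on $K$ if $G-F\in\mathcal O^+(K)+g\,\mathcal O^+(K)$. When $K$ is a single point, we say that the relation holds *at* that point. It is transitive, and it is preserved under multiplication by elements of $\mathcal O^+$.

A *certificate on $[a,b]$* is a sequence $\varphi\in\mathcal O(K)$, where $K=\Gamma\cap\{a\le t\le b\}$, such that
$$D\varphi\preceq0,\qquad -N\varphi\in\mathcal O^+(K)+g\,\mathcal O(K).$$
Put $E=|x-\gamma(t)|^2$. This is a fixed function near each point of $\Gamma$ with $t\notin\{t_1,\dots,t_J\}$.

**Lemma 4.** *Let $0=a_0<\dots<a_I=T$ and $0\le\epsilon_k\le1$. Let $\varphi_i$ be a certificate on $[a_{i-1},a_i]$ for $1\le i\le I$, and put $\varphi_{I+1}=E$. Suppose that $\varphi_1(0,x_0)=0$ and that*
$$\varphi_{i+1}\preceq C(\varphi_i+\epsilon_k)\quad\text{at }(a_i,\gamma(a_i)),\qquad1\le i\le I.$$
*Then $\varepsilon_d^2\le C(\epsilon_k+e^{-k})$ for large $k$ and $d\ge Ck$.*

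*Proof.* Multiply $\varphi_1,\dots,\varphi_I$ by constants and add multiples of $\epsilon_k$. We may then assume that $\varphi_{i+1}\preceq\varphi_i$ at each junction and that $\varphi_1(0,x_0)\le C\epsilon_k$.

For small $\delta>0$, let
$$U=\{(t,x):-\delta<t<T+\delta,\ |x-\gamma(t)|<\delta\}.$$
Replace the $\varphi_i$, and all terms in the assumed relations, by polynomials of degree $O(k)$. Use SOS polynomials for the terms in $\mathcal O^+$. We can arrange that, up to errors $O(e^{-2k})$:

- the relations for $D\varphi_i$ and $N\varphi_i$ hold on $U\cap\{a_{i-1}-\delta<t<a_i+\delta\}$;
- the $i$-th junction relation holds on $U\cap\{|t-a_i|<\delta\}$.

All these polynomials and their derivatives are bounded on $U$ by $e^{Ak}$, for some $A$.

Let $H$ be the polynomial with $H(-T-\delta)=0$ and $H(T+\delta)=1$ whose derivative is proportional to $(1-u^2/(T+\delta)^2)^{2Mk}$. On $[-T-\delta,T+\delta]$ we have $0\le H'\le C\sqrt k$. Take the integer $M$ so large that, for $\delta\le|u|\le T+\delta$, both $H'$ and the distance from $H$ to the unit step are $O(e^{-(A+2)k})$.

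Set $H_0=1$, $H_I=0$, and $H_i=H(t-a_i)$ otherwise. Define $\varphi=\sum_{i=1}^I(H_{i-1}-H_i)\varphi_i$. Then
$$D\varphi=\sum_{i=1}^I(H_{i-1}-H_i)D\varphi_i+\sum_{i=1}^{I-1}H_i'\,(\varphi_{i+1}-\varphi_i),\qquad N\varphi=\sum_{i=1}^I(H_{i-1}-H_i)N\varphi_i .$$
The multipliers $H_{i-1}-H_i$ and $H_i'$ belong to $\mathcal O^+(\Gamma)$ by Lemma 3(c). Each is $O(e^{-(A+2)k})$ on the part of $U$ where the corresponding relation is unavailable.

Therefore, on a fixed neighborhood of $\Gamma$ and up to errors $O(ke^{-2k})$, the polynomial $-D\varphi$ agrees with an element of $Q_{Ck}$. In the same sense, $-N\varphi$ agrees with such an element plus a multiple of $g$ of degree $O(k)$. On the section $t=T$, the polynomial $\varphi-|x-\gamma(T)|^2$ agrees with an element of $Q_{Ck}$.

Apply Lemma 2 to the three error polynomials. Equation (3) then gives
$$\ell_T\big(|x-\gamma(T)|^2\big)\le\varphi(0,x_0)+Ck^{n+2}e^{-2k}\le C(\epsilon_k+e^{-k}).\qquad∎$$

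### 4.3. Free Arcs, Sliding Arcs and Impacts

Suppose that a fixed vector function $u$ vanishes on an arc near one of its points. Then $u=M\cdot(x-\gamma(t))$ for a fixed matrix $M$, so Lemma 3(b) gives $|u|^2\preceq CE$ at that point. If $\partial_xu$ has rank $n$, it also gives $E\preceq C|u|^2$. When both hold, we write $|u|^2\simeq E$.

*Free arcs.* On a compact part of a free arc, $DE$ is a fixed quadratic form in $x-\gamma(t)$, and $g$ is invertible. Thus, for large $C$,
$$\varphi=e^{-Ct}E\tag{7}$$
is a certificate, with $\varphi\simeq E$ at both ends.

*Sliding arcs.* Consider a compact part of a sliding arc, possibly together with its impact point. Nearby, $D$ is transverse to $\{g=0\}$. Let $\tau(t,x)$ be the time at which the integral curve of $D$ through $(t,x)$ meets $\{g=0\}$. Then $D\tau=0$, and $\tau=t$ on $\{g=0\}$.

On $\{g=0\}$, take $n-1$ independent first integrals $z$ of the sliding field that vanish on the arc. Extend them by $Dz=0$. Since $\kappa>0$, we have $Nz=0$ on $\{g=0\}$. Consequently, for every $\psi(\tau)\in\mathcal O^+$,
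$$\varphi=|z|^2+g^2\psi(\tau)\tag{8}$$
is a certificate. Indeed, $D\varphi=2g\,(Dg)\,\psi(\tau)\preceq0$ and $N\varphi\in g\,\mathcal O$.

On a sliding interval $[a,b]$, take $\psi=1+\exp\big(A'k(\tau-\frac{a+b}2)\big)$. The map $(z,g)$ has rank $n$ in $x$. Given $A$, we can therefore choose $A'$ so that Lemma 3(c) gives
$$\varphi\preceq CE\ \text{ at the left end},\qquad E+e^{Ak}g^2\preceq C\varphi\ \text{ at the right end}.\tag{9}$$

*Impacts.* On a short interval around an impact time $t_j$, take $\psi=(\tau-t_j)^2$ in (8). The vector $(z,\,g\cdot(\tau-t_j))$ vanishes on both adjacent arcs. It has rank $n$ in $x$ at the left end, because $g>0$ there and $(z,\tau)$ are independent first integrals of $D$. It has rank $n$ at the right end, because $\tau>t_j$ there. Hence $\varphi\simeq E$ at both ends.

### 4.4. Detachments

We use the coordinates of Lemma 1 and the scaled variables
$$h=k^{-2},\qquad\sigma=s/h,\qquad\omega=w/h^2,\qquad\rho=\omega+\sigma^2=r/h^2 .$$
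Let $\mathcal E_\theta$ be the ring of real entire functions bounded by $C\exp(C|\cdot|^\theta)$. If $a\in\mathcal E_{1/2}$ and $b\in\mathcal E_{1/4}$, then $a(\sigma)b(\omega)$ belongs to $\mathcal O$. This is the reason for the choice of $h$.

Let $\mathcal P$ be the cone of finite sums of such products with $a\ge0$ and $b\ge0$ on $\mathbb R$. Define $\mathcal P_+$ in the same way, but require $a\ge0$ only on $[0,\infty)$. By Lemma 3(c), we have $\mathcal P\subset\mathcal O^+$, and $\mathcal P_+\subset\mathcal O^+$ at points where $s>0$.

If $|a|\le a^*$ and $|b|\le b^*$ on $\mathbb R$, with all four functions in the respective rings, then
$$a^*b^*-ab=\tfrac12(a^*-a)(b^*+b)+\tfrac12(a^*+a)(b^*-b)\in\mathcal P .\tag{10}$$
The same holds with $\mathcal P_+$ if $|a|\le a^*$ only on $[0,\infty)$.

We will also use the function
$$\alpha(\sigma)=\frac1\sigma\left(1-\Big(\frac{\sin\sqrt\sigma}{\sqrt\sigma}\Big)^6\right)\in\mathcal E_{1/2}.$$
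It is positive on $\mathbb R$, it satisfies $\alpha\ge c\exp\sqrt{|\sigma|}$ for $\sigma\le0$, and
$$\alpha=\sigma^{-1}+O(\sigma^{-4}),\qquad\alpha'=O(\sigma^{-2})\qquad(\sigma\to+\infty).\tag{11}$$

The next lemma handles the direction normal to the boundary. It is proved in Appendix A.

**Lemma 5.** *Let $F$ be a polynomial in $\omega$ of degree at most $2L$. Suppose that its coefficients belong to $\mathcal E_{1/2}$ and are $O(\sigma^{-5})$ as $\sigma\to+\infty$. Then there is a finite sum $\Phi$ of products $a(\sigma)b(\omega)$, with $a\in\mathcal E_{1/2}$ and $b\in\mathcal E_{1/4}$, such that:*

*(i) $\partial_\sigma\Phi=-\rho G$, where $G\in\mathcal P$ and $G-F\in\mathcal P$;*

*(ii) $\partial_\omega\Phi(\sigma,-\sigma^2)\le0$ for all real $\sigma$, and $\Phi(\sigma,-\sigma^2)$ is bounded for $\sigma\le0$;*

*(iii) $\Phi-(1+\omega^2)^L\in\mathcal P_++\rho\,\mathcal P_+$.*

**Proposition 2.** *On a short interval around a detachment there is a certificate $\varphi$ such that, for some $A$,*
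$$\varphi\preceq C(E+k^{-8})+e^{Ak}g^2\ \text{ at the left end},\qquad E\preceq C\varphi\ \text{ at the right end}.$$

*Proof.* Fixed positive factors do not affect any of the relations. We may therefore replace $g$ by $r$ and normalize $N$ so that $Nw=1$.

*(1) Construction.* Put $Y=\eta(s)+r\nu(s)$. By (4),
$$\partial_sY=r\nu',\qquad\partial_wY=\nu,\qquad Y=h^3\big(\sigma^3\tilde\eta(s)+\rho\sigma\tilde\nu(s)\big),\tag{12}$$
where $\tilde\eta$ and $\tilde\nu$ are fixed. Define
$$\chi=(1-\rho^2\alpha(\sigma)^4)^3,\qquad z=y-\chi Y,$$
and write $\partial_\sigma\chi=\rho\chi_1$, where
$$\chi_1=-12(1-\rho^2\alpha^4)^2(\sigma\alpha^4+\rho\alpha^3\alpha').$$
The factor $\chi$ equals $1$ on the boundary and decays along the free arc.

As a polynomial in $\omega$, the function $1-\rho^2\alpha^4$ has coefficients $O(\sigma^{-2})$ at $+\infty$, by (11). Those of $\chi$ are then $O(\sigma^{-6})$, and those of $\chi_1$ are $O(\sigma^{-7})$. Hence
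$$F=\rho\,\big(\chi^2+(\sigma^6+\rho^2\sigma^2)\chi_1^2\big)$$
has degree at most $13$ in $\omega$ and coefficients $O(\sigma^{-6})$. Let $\Phi$ and $G$ be given by Lemma 5 with $L=7$, and set
$$\varphi=h^4\Phi(\sigma,\omega)+e^{-s-\Lambda w}|z|^2,$$
with a large constant $\Lambda$. The factor $e^{-\Lambda w}$ is the device used by Lions and Sznitman (1984) to absorb boundary terms.

*(2) The condition on $D\varphi$.* By (12), $Dz=-rq$, where $q=\chi\nu'+\chi_1Y/h^3$. Lemma 3(b) and (12) give $r^2|q|^2\preceq Ch^2rF$. Completing the square and using (i), we get
$$D\big(e^{-s-\Lambda w}|z|^2\big)=e^{-s-\Lambda w}\big(r^2|q|^2-|z+rq|^2\big)\preceq Ch^2rG .$$
On the other hand, $D(h^4\Phi)=-h\,rG$. Thus $D\varphi\preceq0$ for large $k$.

*(3) The condition on $N\varphi$.* We compute modulo $r\,\mathcal O$. By (i),
$$N(h^4\Phi)\equiv h^2\,\partial_\omega\Phi(\sigma,-\sigma^2).$$
This belongs to $-\mathcal O^+$, by (ii) and Lemma 3(c).

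Since $1-\chi\in r^2\mathcal O$, equation (12) gives
$$z\equiv y-\eta,\qquad Nz\equiv Ny-\nu\equiv M\,(y-\eta)$$
for a fixed matrix $M$. Therefore
$$N\big(e^{-s-\Lambda w}|z|^2\big)\equiv-e^{-s-\Lambda w}(y-\eta)^\top\big((\Lambda+Ns)\,\mathrm{Id}-M-M^\top\big)(y-\eta).$$
For large $\Lambda$, this also belongs to $-\mathcal O^+$. Hence $\varphi$ is a certificate.

*(4) The left end.* Here $s<0$. Write
$$h^4\Phi=h^4\Phi(\sigma,-\sigma^2)+rF_1,\qquad z=y-\eta+rF_2,$$
with $F_1$ and the entries of $F_2$ in $\mathcal O$. By (ii) and Lemma 3(c), $h^4\Phi(\sigma,-\sigma^2)\preceq Ch^4$. We also have
$$2rF_1\preceq h^4+h^{-4}r^2F_1^2,\qquad|z|^2\preceq2|y-\eta|^2+2r^2|F_2|^2,\qquad|y-\eta|^2\preceq CE .$$
Since $h^4=k^{-8}$, Lemma 3(a) gives the first claim.

*(5) The right end.* Here $s>0$, and the arc is $\{w=0,\ y=0\}$. By (12),
$$E\preceq C(w^2+|y|^2)\preceq C\big(h^4\omega^2+|z|^2+h^6(\sigma^6+\rho^2\sigma^2)\chi^2\big).$$
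The function $(\sigma^6+\rho^2\sigma^2)\chi^2$ has degree $14$ in $\omega$, and its coefficients are bounded for $\sigma\ge0$. By (10) and (iii),
$$E\preceq C\big(h^4(1+\omega^2)^7+|z|^2\big)\preceq C\varphi .\qquad∎$$

### 4.5. Proof of Theorem 2

Take a short closed interval around each $t_j$. Use the impact certificate of Section 4.3 or the certificate of Proposition 2 on it. Use (7) or (8) on the remaining intervals.

Each detachment is preceded by a sliding interval. On that interval, choose the constant $A$ in (9) to be the one from Proposition 2. The first certificate vanishes at $(0,x_0)$.

The hypotheses of Lemma 4 now hold with $\epsilon_k=k^{-8}$. If there is no detachment, they hold with $\epsilon_k=0$. Taking $k=\lfloor d/C\rfloor$ proves both bounds. ∎

## 5. Examples

In both examples, $S$ is the unit disc and $g=1-|x|^2$.

### 5.1. Constant Vector Field

Chhatoi et al. (2024, Section 6.1) take $f=(1,0)$ and $x_0=(0,\frac12)$. The trajectory has an impact at time $\sqrt3/2$. It then slides forever, since $Dg=-2x_1<0$. By Theorem 2, the relaxation converges exponentially for every $T>\sqrt3/2$.

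For $T\le\sqrt3/2$, it is exact at degree $2$. Indeed, $E=|x-(t,\frac12)|^2$ satisfies $DE=0$ and
$$-\tfrac12NE=E+\big(\tfrac34-T^2\big)+(T-t)^2+2t(T-t)-g .$$
Hence (3) gives $\ell_T(E)=0$.

**Remark 2.** Chhatoi et al. (2024) report that the boundary affects the computed moments before contact, and they ascribe this to truncation. The identity above shows that truncation has no such effect when the sign of the reaction is enforced. Their example describes the boundary velocities by an equation without a sign condition, so their semidefinite program differs from the one in Section 2.2.

### 5.2. Affine Vector Field

Take $f=(1,-2x_1)$, $x_0=(-\frac12,\frac{\sqrt3}2)$ and $T=1$. Then $Dg=2x_1(2x_2-1)$, so the trajectory starts by sliding. Writing $x=(\sin\vartheta,\cos\vartheta)$, we have
$$\dot\vartheta=\cos\vartheta+2\sin^2\vartheta\ge1\qquad\text{for }\vartheta\in[-\pi/6,0].$$
The trajectory reaches $(0,1)$ at a time $t_1\in(0,\pi/6]$. There $Dg=0$ and $D^2g=2$.

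It then follows $(u,1-u^2)$, with $u=t-t_1$. Along this arc, $g=u^2-u^4>0$ for $t\in(t_1,1]$. All solutions of $\dot x=f$ are quadratic in $t$, so Theorems 1 and 2 give
$$c\,d^{-4}\le\varepsilon_d\le C\,d^{-4}\qquad\text{for all large }d .$$
The worst error in the first moments has the same order.

## 6. Conclusion

For a Dirac mass that follows a nondegenerate trajectory in a smooth convex set, the worst-case order of the relaxation in Section 2.2 is exactly $d^{-4}$. The obstruction comes from testing the continuity equation with polynomials of bounded degree. Replacing measures by semidefinite constraints causes no further loss of order.

Several cases remain open. We have not treated degenerate contacts or general initial measures. We have no upper bound matching Proposition 1, and we do not know whether the polynomial hypothesis in Theorem 1 can be removed.

## Appendix A. Proof of Lemma 5

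The function $\Phi$ must be bounded on the half $\sigma\le0$ of the parabola $\rho=0$. We start from a function that is bounded on the other half. We then exchange the two halves by means of functions of $\omega$ alone, which take equal values at $(\pm\sigma,-\sigma^2)$.

*Weights.* Let $p_0(\sigma)=4K^5\alpha(K\sigma)^5$. Choose $K$ so large that every coefficient of $F$ is bounded in modulus by $Cp_0$ on $\mathbb R$. Put $P_0=\int_\sigma^\infty p_0$. By (11),
$$p_0=4\sigma^{-5}+O(\sigma^{-8}),\qquad P_0=\sigma^{-4}+O(\sigma^{-7})\qquad(\sigma\to+\infty).$$
The function $4\sigma P_0-\sigma^2p_0$ is nonpositive for $\sigma\le0$ and is $O(\sigma^{-6})$ at $+\infty$. So there is a constant $C_1$ such that
$$p_1:=C_1p_0-4\sigma P_0+\sigma^2p_0\ge p_0\quad\text{on }\mathbb R .$$
Moreover, $p_1=O(\sigma^{-5})$ at $+\infty$. Set
$$P_1=\int_\sigma^\infty p_1,\qquad\zeta(\sigma)=-\int_\sigma^\infty2uP_1(u)\,du .$$
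All these functions belong to $\mathcal E_{1/2}$. The minimum of $\zeta$ on $\mathbb R$ is $\zeta(0)$. The function $\zeta$ tends to $0$ from below at $+\infty$, and tends to $+\infty$ faster than any power at $-\infty$. Differentiation gives
$$\partial_\sigma(\rho P_1-\zeta)=-\rho\,p_1,\qquad\partial_\sigma(\rho^2P_0)=-\rho\,\big(p_1+(\omega-C_1)p_0\big).\tag{13}$$

*Symmetric functions.* Define $\Sigma,\Pi\in\mathcal E_{1/4}$ by
$$\Sigma(-\sigma^2)=\zeta(\sigma)+\zeta(-\sigma),\qquad\Pi(-\sigma^2)=\zeta(\sigma)\zeta(-\sigma).$$
They have the following properties.

- As $\omega\to-\infty$, the function $\Sigma$ tends to $+\infty$ faster than any power, while $\Pi<0$ and $\Pi=o(\Sigma)$.
- For $\omega\ge0$, we have $\Pi=|\zeta(i\sqrt\omega)|^2\ge\Sigma^2/4$.

Put $B=2\Pi+\omega^{2L+1}$. For large $|\omega|$, it has the sign of $\omega$. Hence $(\omega-C_1)B\ge-C_2$ on $\mathbb R$, for some $C_2\ge0$.

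The two properties also show that $\Sigma+B-(1+\omega^2)^L$ is bounded below on $\mathbb R$. Choose $C_3\ge-2\zeta(0)$ such that
$$\Sigma+C_3+B\ge C_2+(1+\omega^2)^L\quad\text{on }\mathbb R .$$
With a constant $C_4$ to be fixed below, define
$$\Phi=\Sigma^2-\Pi+C_3\Sigma+C_4+(\Sigma+C_3)(\rho P_1-\zeta)+B\rho^2P_0 .$$

*Proof of (i).* By (13), $\partial_\sigma\Phi=-\rho G$, where $G=(\Sigma+C_3+B)p_1+(\omega-C_1)Bp_0$. We rewrite this as
$$\begin{aligned}G={}&(1+\omega^2)^Lp_1+\big[\Sigma+C_3+B-C_2-(1+\omega^2)^L\big]p_1\\&+\big[(\omega-C_1)B+C_2\big]p_0+C_2(p_1-p_0).\end{aligned}\tag{14}$$
All four terms belong to $\mathcal P$. By (10), $C(1+\omega^2)^Lp_1-F\in\mathcal P$. Thus (i) holds once $\Phi$ is multiplied by a large constant. We do this at the end, since it preserves (ii) and (iii).

*Proof of (ii).* On $\rho=0$, substituting the definitions of $\Sigma$ and $\Pi$ gives
$$\Phi(\sigma,-\sigma^2)=\zeta(-\sigma)^2+C_3\,\zeta(-\sigma)+C_4 .$$
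This is bounded for $\sigma\le0$. Differentiate the identity, and use that $\partial_\sigma\Phi=0$ on $\rho=0$. This gives
$$\partial_\omega\Phi(\sigma,-\sigma^2)=-\big(2\zeta(-\sigma)+C_3\big)P_1(-\sigma)\le0 .$$

*Proof of (iii).* As $\sigma\to+\infty$ with $\omega$ fixed, we have $\rho P_1-\zeta\to0$ and $\rho^2P_0\to1$. So $\Phi$ tends to
$$\Phi_\infty=\Sigma^2+C_3\Sigma+\Pi+\omega^{2L+1}+C_4 .$$
By the two properties of $\Sigma$ and $\Pi$, we can choose $C_4$ so that $\Phi_\infty\ge(1+\omega^2)^L$ on $\mathbb R$. Finally,
$$\Phi-\Phi_\infty=\int_\sigma^\infty(u^2+\omega)\,G(u,\omega)\,du .$$
Each term $a(\sigma)b(\omega)$ of (14) has $a=O(\sigma^{-5})$ at $+\infty$, and contributes
$$b(\omega)\left(\int_\sigma^\infty(u^2-\sigma^2)\,a(u)\,du+\rho\int_\sigma^\infty a(u)\,du\right)\in\mathcal P_++\rho\,\mathcal P_+ .\qquad∎$$

## References

Bach, F., Rudi, A., 2023. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. SIAM Journal on Optimization 33. arXiv:2211.04889.

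Brogliato, B., Tanwani, A., 2020. Dynamical systems coupled with monotone set-valued operators: Formalisms, applications, well-posedness, and stability. SIAM Review 62, 3–129.

Chhatoi, S.P., Tanwani, A., Henrion, D., 2024. Evolution of measures in nonsmooth dynamical systems: Formalisms and computation. arXiv:2405.09189.

de Klerk, E., Laurent, M., 2020. Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube. Mathematics of Operations Research 45, 86–98.

Henrion, D., Safey El Din, M., 2026. Convergence rate of the moment-SOS hierarchy for univariate polynomial optimization. arXiv:2609.20544.

Korda, M., Henrion, D., Jones, C.N., 2017. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. Systems & Control Letters 100, 1–5.

Lasserre, J.B., Henrion, D., Prieur, C., Trélat, E., 2008. Nonlinear optimal control via occupation measures and LMI-relaxations. SIAM Journal on Control and Optimization 47, 1643–1666.

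Lions, P.L., Sznitman, A.S., 1984. Stochastic differential equations with reflecting boundary conditions. Communications on Pure and Applied Mathematics 37, 511–537.

Pleśniak, W., 1972. On superposition of quasianalytic functions. Annales Polonici Mathematici 26.

Putinar, M., 1993. Positive polynomials on compact semi-algebraic sets. Indiana University Mathematics Journal 42, 969–984.

Schlosser, C., Tacchi, M., 2024. Specialized effective Positivstellensätze for improved convergence rates of the moment-SOS hierarchy. arXiv:2403.05934.

Schlosser, C., Tacchi, M., Lazarev, A., 2024. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

Siciak, J., 1962. On some extremal functions and their applications in the theory of analytic functions of several complex variables. Transactions of the American Mathematical Society 105, 322–357.

Souaiby, M., Tanwani, A., Henrion, D., 2023. Ensemble approximations for constrained dynamical systems using Liouville equation. Automatica 149, 110836.

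Szegő, G., 1975. Orthogonal Polynomials, 4th ed. American Mathematical Society, Providence.
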